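# Five Grades Are Harder Than Four: Budget-Limited Crowdsensing When Context Does Not Determine Ability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Context-aware worker selection lets a requester with a small budget learn about a massive crowd, provided that workers with the same context are equally able. We ask what happens when context determines only the *distribution* from which a worker is drawn. The requester must then also learn when to dismiss an individual. We determine, up to logarithmic factors, the minimax regret against the best policy that knows these distributions, for budget $B$, worker capacity $\tau$, Hölder-smooth contexts, and data quality scored on $m$ grades. The answer has a phase transition in $m$. Two, three and four grades give the same rate, and every further grade makes it polynomially worse. With a single context, the regret is $\tilde\Theta(\sqrt{\tau B})$ for $m\le4$, but $\tilde\Theta(\min\{\tau^{1/3}B^{2/3},\tau^{3/4}B^{1/2}\})$ for five-star ratings. The upper bound does not depend on the number of workers and makes no parametric assumption.

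**Index Terms:** multi-armed bandits, worker selection, empirical Bayes, crowdsensing

## 1 Introduction

A crowdsensing requester pays workers for data samples of uncertain quality. The crowd is often too large for everyone to be tried even once, and each worker can supply only a bounded number of samples.

Li, Zhao, Yu, Cheng and Lv [1] handle this situation with context. They assume that a worker's ability is a Hölder function of its context, and their CAWS algorithm learns one number for each hypercube of the context space. They present the algorithm for binary rewards and note that it also applies to general rewards in $[0,1]$. Only mean rewards matter in their model.

However, context seldom tells the whole story. Suppose that at least $B$ workers share one context, unit cost and capacity $\tau$. Each is perfect with probability $1/(\tau+1)$ and useless otherwise. CAWS gives them all the same index and earns at most $B/(\tau+1)$ in expectation. Dismissing each worker at its first bad sample earns at least $(B-\tau)/2$.

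The best dismissal rule depends on the unknown composition of the crowd. With graded feedback it also depends on more than the worker's average, since a pattern of grades can reveal what kind of worker one is facing. This leads to our question: *how much revenue is lost in learning whom to try and when to dismiss them, and does the grading scale matter?*

In this paper we answer the question with a *Trial-Based Worker Selection* (TBWS) algorithm and a matching lower bound. Our contributions are the following.

- We find the minimax regret, up to logarithmic factors, jointly in the budget and the capacity, for every context dimension and every number of grades.
- We show that the grading scale leaves the rate unchanged up to four grades and worsens it from five grades on.
- We give a budget-pacing rule that in effect uses only logarithmically many prices. Without it, our upper bound would lose one grade.

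Sec. 2 states the model and Sec. 3 describes TBWS. Sec. 4 gives the main result and proves the upper bound. Sec. 5 proves the lower bound. Related work and conclusions follow in Secs. 6 and 7.

## 2 System Model and Problem Description

### 2.1 System Model

There are $N$ workers and an integer budget $B\ge2$. Worker $i$ has a known context $\phi_i\in[0,1]^M$, cost per sample $c_i\in[1,c_{max}]$, and capacity $\tau_i\le\tau$, where $\tau\le B$. We allow $M=0$, meaning a single context.

A sample earns a reward in the set of $m\ge2$ grades $\mathcal A=\{0,\frac1{m-1},\dots,1\}$. A *type* is a distribution $p$ on $\mathcal A$, and its *ability* is $\mu(p)=\sum_a a\,p(a)$. Worker $i$ has a hidden type drawn from an unknown distribution $G_i$, independently of the other workers. Given the type, its rewards are i.i.d. from that type.

### 2.2 Problem Description

A policy selects workers one sample at a time, in any adaptive order, subject to the budget and the capacities. Let $\mathsf{OPT}$ be the largest expected revenue of a policy that knows $G_1,\dots,G_N$ but not the types. For a policy that knows neither,
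$$\mathsf{Regret}=\mathsf{OPT}-\mathbb E[\text{revenue}].$$
If every $G_i$ is a point mass, $\mathsf{OPT}$ is the bounded knapsack optimum of [1].

Two types are *$\rho$-close* if $e^{-\rho}p(a)\le p'(a)\le e^{\rho}p(a)$ for all $a$. For a set $\mathcal F$ of types, $\mathcal F^\rho$ consists of the types that are $\rho$-close to a member of $\mathcal F$. The constants $L>0$ and $\alpha\in(0,1]$ are known.

**Assumption 1 (Hölder Condition).** For all workers $i,i'$, with $\rho=L\|\phi_i-\phi_{i'}\|^\alpha$:

- (a) $G_i(\mathcal F)\le e^\rho G_{i'}(\mathcal F^\rho)$ for every closed $\mathcal F$;
- (b) $|c_i-c_{i'}|\le\rho$.

Part (a) lets both the types and their frequencies vary smoothly. It does not restrict the distribution at any one context. It covers, for example, log-odds that are a Hölder function of context plus an individual effect with an arbitrary common law. Part (b) holds if costs are equal, or if the normalized cost is a context coordinate. We also give a bound without it.

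Constants $C,c$ and the notation $O(\cdot)$ depend only on $m,M,\alpha,L,c_{max}$. The notation $\tilde O(\cdot)$ also hides powers of $\log B$.

## 3 Algorithm

The target loss per unit of budget is
$$\varepsilon=\min\Big\{\Big(\frac{\tau}{B}\Big)^{\frac1{s+M/\alpha}},\ \Big(\frac{\tau^{s/2}}{B}\Big)^{\frac1{2+M/\alpha}}\Big\},\qquad s=\max\{2,m-2\}.\tag{1}$$
Equivalently, with $g_0=\max\{\varepsilon,\tau^{-1/2}\}$,
$$\tau\,\varepsilon^{-M/\alpha}\,g_0^{\,2-s}=\varepsilon^2B.\tag{2}$$
In particular, $\sqrt{\tau B}\le\varepsilon B$. For sufficiently large constants $C_1,C_2,C_3$, chosen in that order, put
$$\ell=\lceil C_1\log B\rceil,\qquad \Delta=\varepsilon\ell^2,\qquad \Gamma=\varepsilon B\ell^{C_3},\qquad \eta=\frac1{c_{max}\sqrt{\tau B}}.$$
We assume $\Delta\le1$, since otherwise every policy has regret at most $B\le\ell^2\varepsilon B$. We also assume $B<\sum_ic_i\tau_i$, since otherwise all samples can be bought. As in [1], we cut the context space into hypercubes. We use $K=O(\varepsilon^{-M/\alpha})$ of them, so that Assumption 1 holds with $\rho=\varepsilon$ inside each.

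**Pacing.** Algorithm 1 visits the workers once, in random order. It adjusts an ideal price $\tilde\lambda_j$ of money according to its spending, and rounds this price on an adaptive dyadic grid. A ledger records the rounding loss in each grid interval.

> **Algorithm 1: TBWS.**
> 1. Set $\tilde\lambda_1=0$ and start with the single interval $[0,1)$. Every interval $I$, when created, receives a ledger $\Lambda_I=0$ and a fresh copy of Algorithm 2.
> 2. For $j=1,\dots,N$, while the residual budget is at least $c_{max}\tau$:
>    - Draw $i(j)$ uniformly from the workers not yet drawn.
>    - If $\tilde\lambda_j\ge1$, set $\lambda_j=\tilde\lambda_j$ and skip the worker. Otherwise let $I$ be the current interval containing $\tilde\lambda_j$, set $\lambda_j=\min I$, and pass the worker to the copy owned by $I$, with threshold $\theta=\lambda_jc_{i(j)}$.
>    - Let $S_j$ be the money spent and $\iota_j=S_j-B/N$. Set $\tilde\lambda_{j+1}=\max\{0,\tilde\lambda_j+\eta\iota_j\}$.
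>    - If $\tilde\lambda_j<1$, add $(\tilde\lambda_j-\lambda_j)\iota_j$ to $\Lambda_I$. If now $\Lambda_I\ge\Gamma$, replace $I$ by its two halves.

**Trials.** Let $h_n=\min\{1,\sqrt{\ell/n}\}$ and $H=\min\{\tau,\lfloor\ell/\Delta^2\rfloor\}$. Write $\bar r_n$ and $\hat p_n$ for the mean and the empirical distribution of a worker's first $n$ rewards. A *trial rule* $\pi$ for worker $i$ and threshold $\theta\in[0,1)$ takes one sample and then acts as follows after each sample $n$.

1. If $\bar r_n<\theta-h_n$, it dismisses the worker.
2. Otherwise, if $\bar r_n>\theta+h_n$ or $n=\min\{H,\tau_i\}$, it ends the trial and buys all of the worker's remaining samples.
3. Otherwise, it dismisses the worker or continues, as a function of the rewards seen.

Let $\nu$ be the length of the trial and $\sigma$ the total number of samples bought. The subsidized profit is
$$Y=\sum_{t\le\sigma}(r_t-\theta+3\Delta).$$

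**Blocks.** A *block* $b$ consists of a scale $k\ge0$ with $2^k\le H$ and a cell, meeting $[0,1]^m$, of the grid of side $g=h_{2^k}$ in $\mathbb R^m$. Note that $g\ge\max\{\Delta,g_0\}$.

A trial *ends in* $b$, with indicator $1_b$, if $2^k\le\nu<2^{k+1}$ and the coordinatewise square root $\sqrt{\hat p_\nu}$ lies in the cell. Since the trial did not end earlier,
$$|\bar r_\nu-\theta|\le h_\nu+1/\nu\le2g.\tag{3}$$
Call $b$ *live* for $\theta$ if its cell contains some $\sqrt p$ with $|\mu(p)-\theta|\le2g$. Trials end only in live blocks. Let $Y_b$ be $Y1_b$ clipped to $[-7g\sigma,7g\sigma]$.

**Features.** Put $n=2^{k+1}$. For a function $\psi$ of $n$ rewards and $z\in\mathbb C^m$, define
$$\mathcal E\psi(z)=\exp\Big(n-n\sum_az_a^2\Big)\sum_{r\in\mathcal A^n}\psi(r)\prod_{t\le n}z_{r_t}^2 .$$
Then $\mathcal E\psi(\sqrt p)=\mathbb E_p\psi$. Both $\psi_1=1_b\,\nu(\bar r_\nu-\theta+3\Delta)$ and $\psi_2=1_b(\sigma-\nu)$ are functions of the first $n$ rewards. Hence
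$$F_b(z)=\mathcal E\psi_1(z)+\Big(\sum_aaz_a^2-\theta+3\Delta\Big)\mathcal E\psi_2(z)$$
satisfies $F_b(\sqrt p)=\mathbb E_p[Y1_b]$.

The *box* of $b$ is the cube of side $4g$ concentric with its cell. Place in it the product grid of $q=100m\ell$ Chebyshev nodes per axis, with $D=q^m$ nodes in all. For live $b$, the feature $x_b(\pi)\in\mathbb R^D$ lists the values of $F_b$ at these nodes, divided by $17mg\tau\sqrt D$. For other blocks, $x_b(\pi)=0$. The features involve no unknown quantity.

Each copy of Algorithm 2 keeps, for every hypercube and block, a matrix $A_b$ (initially the identity), a vector $y_b$ and a counter $T_b$ (both initially zero). Its confidence radius is
$$\beta_b=C_2\big(g\sqrt{\ell\tau T_b}+g\tau D+\Delta T_b\big).$$

> **Algorithm 2: Optimistic trial of worker $i$ at threshold $\theta$.**
> 1. If $\theta\ge1$, skip the worker. Otherwise, using the statistics of its hypercube, find a trial rule $\pi$ maximizing
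> $$U(\pi)=\frac1B+\sum_b\Big(\langle x_b(\pi),A_b^{-1}y_b\rangle+\beta_b\|x_b(\pi)\|_{A_b^{-1}}\Big).$$
> 2. If $U(\pi)\le0$, skip the worker. Otherwise run $\pi$.
> 3. After running $\pi$, for every $b$ with $x=x_b(\pi)\ne0$, put $\gamma=\|x\|_{A_b^{-1}}$. Add $xx^\top/\gamma$ to $A_b$, add $Y_bx/\gamma$ to $y_b$, and add $\sigma1_b$ to $T_b$.

## 4 Analysis

We first bound $\mathsf{OPT}$ by the usual Lagrangian relaxation. Let
$$V_i(\theta)=\max_{\sigma}\mathbb E\sum_{t\le\sigma}(r_t-\theta),$$
where $\sigma\in\{0,\dots,\tau_i\}$ ranges over stopping times of worker $i$'s rewards. Given the other workers' rewards and a policy's randomness, the number of samples bought from $i$ is such a stopping time. Therefore $\mathsf{OPT}\le\lambda B+\sum_iV_i(\lambda c_i)$ for every $\lambda\ge0$.

This bound is convex and piecewise linear in $\lambda$, and has a minimizer $\lambda^*\in[0,1]$. By the subgradient condition, there are randomized stopping times attaining $V_i(\lambda^*c_i)$ whose expected revenues $R_i^*$ and costs $S_i^*$ satisfy
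$$\mathsf{OPT}\le\sum_iR_i^*\le\sum_iS_i^*\le B,\qquad \lambda^*\Big(B-\sum_iS_i^*\Big)=0.\tag{4}$$

Put $\omega=e^{-\ell/2}$. Errors and failure probabilities of order $\omega$ will be summed only $B^{O(1)}$ times, so a large $C_1$ makes every such sum at most $1/(4B)$.

Call a worker of type $p$ *typical* if, for all $n\le\tau$,
$$|\bar r_n-\mu(p)|\le h_n\quad\text{and}\quad\|\sqrt{\hat p_n}-\sqrt p\|_\infty\le h_n.$$
Both left sides are at most $1$, and at most $\|\sqrt{\hat p_n}-\sqrt p\|_2\le\sqrt{\mathrm{KL}(\hat p_n\|p)}$. The method of types [17] gives $\mathbb P(\mathrm{KL}(\hat p_n\|p)>\ell/n)\le(n+1)^me^{-\ell}$. Atypical workers thus contribute $O(\omega)$ to the expectation of any quantity of size $O(\tau)$.

**Lemma 1.** *Let $X_j\in[0,R]$ be adapted, with conditional means $\bar X_j$. With probability at least $1-e^{-\ell}$, all partial sums satisfy $\sum\bar X_j\le2\sum X_j+2R\ell$. If also $\sum X_j\le B$, and $w_j$ is predictable with $|w_j|\le4$, then $|\sum w_j(X_j-\bar X_j)|\le C(\sqrt{RB\ell}+R\ell)$ with probability at least $1-3e^{-\ell}$.*

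*Proof.* The process $\exp(\sum(\bar X_j/2-X_j)/R)$ is a supermartingale, so Ville's inequality gives the first claim. On that event, the martingale $\sum w_j(X_j-\bar X_j)$ has predictable variation at most $v=32R(B+R\ell)$. Its increments are at most $4R$. By Freedman's inequality [18], the probability that the variation is at most $v$ and the absolute value exceeds $C(\sqrt{v\ell}+R\ell)$ is at most $2e^{-\ell}$. ∎

### 4.1 Main Result

**Theorem 1.** *Let $\varepsilon$ be given by (1).*

1. *Under Assumption 1, TBWS has regret $\tilde O(\varepsilon B)$ on every pool of workers.*
2. *There are constants $c,\tau_0>0$ with the following property. Whenever $\tau_0\le\tau\le B/\tau_0$, there is a pool of between $B$ and $2B$ workers, with unit costs and capacity $\tau$, on which every policy has regret at least $c\,\varepsilon B$ for some distributions satisfying Assumption 1.*
3. *Without Assumption 1(b), part 1 holds with $s=\max\{2,m-1\}$ in (1).*

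### 4.2 Detailed Proof

We first show that Algorithm 2 is nearly optimal at a fixed price (Theorem 2), and then that few prices are used (Theorem 3).

**Theorem 2.** *Consider one copy of Algorithm 2. With probability $1-O(\omega)$, there are numbers $e_j\ge0$ with $\sum_je_j\le\Gamma$ such that, for every worker $i(j)$ passed to the copy with threshold $\theta_j$,*
$$\mathbb E\Big[\sum_{t\le\sigma}(r_t-\theta_j)\ \Big|\ \text{past},\,i(j)\Big]\ge V_{i(j)}(\theta_j)-e_j .$$

The proof uses three lemmas.

**Lemma 2.** *For $\theta\in[0,1)$, we have $V_i(\theta)\le\max\{0,\ \max_\pi\mathbb E[Y-\Delta\sigma/2]+O(\omega)\}$.*

*Proof.* If $V_i(\theta)>0$, take an optimal deterministic stopping time $\sigma^*\ge1$. Let $\pi$ imitate it whenever $\pi$ has a choice. Consider a typical worker of ability $\mu$ with $\sigma\ne\sigma^*$. There are two cases.

- A dismissal was forced. Then $\sigma<\sigma^*$ and $\mu<\theta$.
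- The worker was retained before reaching its capacity. Then $\sigma>\sigma^*$. Either $\mu>\theta$, or $H<\tau$ and $\mu\ge\theta-2h_H\ge\theta-\frac52\Delta$.

Thus every typical worker has $(\mu-\theta+\frac52\Delta)\sigma\ge(\mu-\theta)\sigma^*$. Take expectations and use Wald's identity given the type. ∎

**Lemma 3.** *All features satisfy $\|x_b(\pi)\|_2\le1$. For each hypercube and block there is a fixed vector $w_b$ such that, for every worker in the hypercube, every threshold and every trial rule,*
$$\big|\mathbb E[Y1_b]-\langle x_b(\pi),w_b\rangle\big|\le\tfrac\Delta2\,\mathbb E[\sigma1_b]+O(\omega).\tag{5}$$
*With probability $1-O(\omega)$, a given copy of Algorithm 2 has $\|A_b^{-1}y_b-w_b\|_{A_b}\le\beta_b$ for all hypercubes, blocks and times.*

The proof of Lemma 3 is in Appendix A.

**Lemma 4.** *At a scale with cell side $g$, at most $Cg^{-(m-1)}$ blocks are live for some threshold. At most $C\ell g^{-s}$ are live for some threshold in a given interval of length $g$.*

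*Proof.* A live cell contains a point $u\ge0$ with $\sum u_a^2=1$. Fix the order of the coordinates of $u$, at the cost of a factor $m!$.

The largest coordinate is at least $m^{-1/2}$. The grid positions of the other coordinates therefore determine it up to $O(g)$. This proves the first claim, and also the second when $m\le3$.

For $m\ge4$ we also use $\sum au_a^2=\theta_0+O(g)$, where $\theta_0$ is fixed. Fix the grid positions of the $m-2$ smallest coordinates, and let the largest of these lie in $[jg,(j+1)g)$. The two linear equations determine the squares of the two remaining coordinates up to $O(g)$. The largest coordinate then has $O(1)$ possible positions. The second largest is at least $jg$, so it has $O(1/((j+1)g))$ possible positions. Summing over $j\le1/g$ and over the other $m-3$ positions gives $O(g^{-(m-2)}\log(2/g))$. ∎

*Proof of Theorem 2.* On the event of Lemma 3, every trial rule satisfies
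$$\mathbb E\big[Y-\tfrac\Delta2\sigma\big]+\frac3{4B}\le U(\pi)\le\mathbb E\big[Y+\tfrac\Delta2\sigma\big]+2\sum_b\beta_b\|x_b(\pi)\|_{A_b^{-1}}+\frac2B .$$
Lemma 2 then gives $V_i(\theta)\le\max\{0,\max_\pi U(\pi)\}$. Also $V_i(\theta)=0$ for $\theta\ge1$. So we can take $e_j=0$ for a skipped worker, and for a tried worker
$$e_j=4\Delta\,\mathbb E[\sigma\mid\text{past},i(j)]+2\sum_b\beta_b\|x_b(\pi)\|_{A_b^{-1}}+\frac2B .$$
There are at most $B$ trials. By Lemma 1, the first and last terms sum to $\tilde O(\varepsilon B)$.

For the middle term, fix a hypercube and a block. An update with $\gamma=\|x\|_{A_b^{-1}}\le1$ multiplies $\det A_b$ by $1+\gamma$. It raises $\sqrt{\operatorname{tr}A_b}$ by at most $1/2$, because $\gamma\ge\|x\|_2/\sqrt{\operatorname{tr}A_b}$. Hence
$$\sum\gamma\le2\log\det A_b\le4D\log(1+B).$$
Since the radii only grow, it remains to sum the final $\beta_b$ over all hypercubes and all blocks that were ever live.

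The copy uses a single price. By Assumption 1(b), its thresholds within one hypercube lie in an interval of length $\varepsilon\le g$. Lemma 4 gives $\tilde O(Kg^{-s})$ relevant pairs at each scale, and the counters sum to at most $B$. By Cauchy–Schwarz, each of the $O(\log B)$ scales contributes
$$\tilde O\Big(\sqrt{B\cdot K\tau g^{2-s}}+\frac{K\tau g^{2-s}}{g}+\varepsilon B\Big).\tag{6}$$
Since $g\ge g_0\ge\varepsilon$ and $s\ge2$, equation (2) gives $K\tau g^{2-s}=O(\varepsilon^2B)$. So (6) is $\tilde O(\varepsilon B)$, and $\sum e_j\le\Gamma$ for large $C_3$. ∎

We now turn to the pacing rule. We have $|\iota_j|\le c_{max}\tau\le1/\eta$ and $\sum|\iota_j|\le2B$. The ideal price falls whenever it is at least $1$, so $\tilde\lambda_j\le2$. Treat $[1,2]$ as one more interval, with zero ledger and $e_j=0$. Telescoping $(\tilde\lambda_{j+1}-\lambda)^2\le(\tilde\lambda_j+\eta\iota_j-\lambda)^2$ gives
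$$\sum_j(\lambda-\tilde\lambda_j)\iota_j\le C\sqrt{\tau B}\qquad\text{for all }\lambda\in[0,1].\tag{7}$$

Let $u_j$ be the average of $S_i^*$ over the workers not drawn before iteration $j$, and let $Z=\sum_j|u_j-u_1|$. The mean of $r$ values sampled without replacement has variance at most $\sum_i(S_i^*)^2/(Nr)$. Therefore
$$\mathbb EZ\le2\Big(\sum_i(S_i^*)^2\Big)^{1/2}\le C\sqrt{\tau B}.\tag{8}$$

Let $\bar R_j,\bar S_j$ be the expected revenue and cost of iteration $j$, given the past and $i(j)$. We decompose
$$\iota_j=(\bar S_j-S^*_{i(j)})+\big[(S_j-\bar S_j)+(S^*_{i(j)}-u_j)\big]+(u_j-u_1)+(u_1-B/N).\tag{9}$$
Both terms in the square bracket are martingale differences. By Lemma 1, for any given weights bounded by $4$ and determined before $i(j)$ is drawn, the weighted sum of the brackets is at most $\Gamma$ in absolute value, with probability $1-O(\omega)$.

**Theorem 3.** *With probability at least $1-1/(2B)$, the number $n_{int}$ of intervals created by Algorithm 1 satisfies $\Gamma n_{int}=O(\ell\Gamma+Z)$.*

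*Proof.* Since $\Lambda_I\le2B|I|$, intervals shorter than $1/(2B)$ never split. At most $8B$ intervals can therefore occur. We take a union bound over their copies of Algorithm 2 and over the two weight sequences used below for each.

Theorem 2 and the definition of $V_i$ give, with $i=i(j)$,
$$\bar R_j-\lambda_j\bar S_j\ge R_i^*-\lambda_jS_i^*-e_j,\qquad \bar R_j-\lambda^*\bar S_j\le R_i^*-\lambda^*S_i^*.\tag{10}$$
Subtracting gives $(\lambda^*-\lambda_j)(\bar S_j-S_i^*)\ge-e_j$. By (4), also $(\lambda^*-\lambda_j)(u_1-B/N)\ge0$.

Write $j\in I$ for the iterations handled by $I$, and $Z_I$ for their part of $Z$. For predictable weights $w_j\in[0,2]$, decomposition (9) yields
$$\sum_{j\in I}w_j(\lambda^*-\lambda_j)\iota_j\ge-3\Gamma-4Z_I.\tag{11}$$
Define
$$P_I=\sum_{j\in I}(\lambda^*-\tilde\lambda_j)\iota_j=\sum_{j\in I}(\lambda^*-\lambda_j)\iota_j-\Lambda_I.$$
A ledger never exceeds $\Gamma+c_{max}\tau\le2\Gamma$. Taking $w_j=1$ shows that every interval has $P_I\ge-5\Gamma-4Z_I$.

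Call a dyadic interval *far* if $|\lambda^*-\min I|\ge10|I|$. For a far interval, the weights
$$w_j=1-10\,\frac{\tilde\lambda_j-\lambda_j}{\lambda^*-\lambda_j}$$
lie in $[0,2]$, and (11) becomes $P_I\ge9\Lambda_I-3\Gamma-4Z_I$. A far interval that splits thus has $P_I\ge6\Gamma-4Z_I$.

Suppose that $n_f$ far intervals and $n_c$ other intervals split. At each depth at most $20$ intervals are not far, so $n_c=O(\ell)$. Counting $[1,2]$, we have $n_{int}=2n_f+2n_c+2$. By (7),
$$C\sqrt{\tau B}\ge\sum_IP_I\ge6\Gamma n_f-5\Gamma(n_f+2n_c+2)-4Z.$$
Hence $\Gamma n_f=O(\ell\Gamma+Z)$. ∎

We can now prove part 1 of Theorem 1. Sum the first inequality in (10). Then apply (9) with the weights $\lambda_j$, using $u_1\le B/N$. With probability at least $1-1/B$, the conclusion of Theorem 3 holds and
$$\sum_j\bar R_j\ge\sum_jR^*_{i(j)}+\sum_j\lambda_j\iota_j-\Gamma-2Z-\Gamma n_{int}.$$
By (7) with $\lambda=0$,
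$$\sum_j\lambda_j\iota_j=\sum_j\tilde\lambda_j\iota_j-\sum_I\Lambda_I\ge-C\sqrt{\tau B}-2\Gamma n_{int}.$$
On the exceptional event we use $\sum\bar R_j\ge0\ge\sum R^*_{i(j)}-B$. Theorem 3 and (8) then show that the expected revenue is at least $\mathbb E\sum_jR^*_{i(j)}-O(\ell\Gamma)$.

Finally, $2\ge\tilde\lambda_{j+1}\ge\eta\sum_{j'\le j}\iota_{j'}$, so the first $j$ iterations spend at most $jB/N+2/\eta$. The loop therefore always runs for at least $N(1-C\sqrt{\tau/B})$ iterations. Since the order is uniform, (4) gives $\mathbb E\sum_jR^*_{i(j)}\ge\mathsf{OPT}-C\sqrt{\tau B}$. This proves part 1.

Assumption 1(b) was used only to invoke the second claim of Lemma 4. Using the first claim instead proves part 3. ∎

### 4.3 Discussion

For a single context, Theorem 1 gives the following rates, up to logarithmic factors.

| Grades | $B\le\tau^{m/2}$ | $B\ge\tau^{m/2}$ |
|---|---|---|
| $2,3,4$ | $\sqrt{\tau B}$ | $\sqrt{\tau B}$ |
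| $5$ | $\tau^{1/3}B^{2/3}$ | $\tau^{3/4}\sqrt B$ |
| $m\ge5$ | $B(\tau/B)^{1/(m-2)}$ | $\tau^{(m-2)/4}\sqrt B$ |

The transition can be read from (6). A worker still on trial after about $g^{-2}$ samples has ability within about $g$ of the threshold, so the stake per sample is about $g$. The types that break even form a set of dimension $m-2$, which has $g^{-(m-2)}$ distinguishable regions at this resolution. The cost of learning is proportional to the stake times the square root of the number of regions, which is $g^{(4-m)/2}$. Long trials dominate exactly when $m\ge5$.

The result has three limitations. The constants and logarithmic powers depend on $m$. We do not claim that the finite maximization in Algorithm 2 takes polynomial time. For $m\ge4$ and costs unrelated to context, parts 2 and 3 of Theorem 1 differ by one grade.

## 5 Hard Instances

In this section we prove part 2 of Theorem 1. Put $\delta=c_1\varepsilon$ for a small constant $c_1$. The constant $\tau_0$ is chosen last, which makes $\tau$ large and $\varepsilon$ small.

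### 5.1 Common Setup

Take $K=\lfloor\varepsilon^{-1/\alpha}\rfloor^M$ contexts at mutual distance at least $\varepsilon^{1/\alpha}$, with $\lceil B/K\rceil$ workers at each. By (2), $K\tau\le\varepsilon^2B$. Each context independently receives a random distribution from a finite family. In both families below, any two members satisfy Assumption 1(a) with $\rho=O(\delta)$, which is at most $L\varepsilon$ for small $c_1$. It suffices to bound the average regret from below.

Call $\sum_t(r_t-\frac12)$ the *surplus*. Revenue is at most $B/2$ plus the surplus, with equality when the whole budget is spent.

To bound $\mathsf{OPT}$ from below, split $B$ into $K$ integer shares $B'\le\lceil B/K\rceil$. At each context, apply one stopping rule with $\sigma\ge1$ to successive workers until the share is exhausted. Suppose the rule has expected surplus $y$ and expected length $t$. By Wald's identity, the expected number $\bar n$ of workers started lies in $[B'/t,(B'+\tau)/t]$. Allowing for the interrupted last worker, the expected surplus is at least
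$$y\bar n-\tau/2.\tag{12}$$

To bound a learner's surplus from above, we consider one worker at a time. We condition on *side information* that includes the learner's randomness and all rewards of all other workers. The number of samples bought from the chosen worker is then a stopping time of its own rewards.

We write $d_H^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$. This quantity is subadditive over products and satisfies $\mathrm{TV}^2\le d_H^2\le\mathrm{KL}$. A *perfect* worker always earns $1$, and a *useless* worker always earns $0$.

### 5.2 At Most Four Grades

Each context draws a uniform sign $v$. A worker is a fair coin on $\{0,1\}$ with probability $\frac12$, perfect with probability $\frac{1+v\delta}{2(\tau+1)}$, and useless otherwise.

Fair coins have zero expected surplus. A tried worker has surplus at most $\tau/2$ if perfect and at most $-1/2$ if useless. Given the side information, a worker's expected surplus is therefore at most $\frac\delta4|\mathbb E[v\mid\text{side}]|$.

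The mean of $|\mathbb E[v\mid\text{side}]|$ is the total variation distance between the laws of the side information under the two signs. By (2) it is at most $\sqrt{C(B/K)\delta^2/\tau}\le Cc_1$. The learner's total expected surplus is thus at most $Cc_1\delta B$.

A policy that knows the signs can act as follows.

- If $v=1$, dismiss at the first zero. This gives $y=\delta/4$ and $t\le5/2$.
- If $v=-1$, keep a worker to capacity exactly when its first reward is $1$. This gives $y=-\delta/4$ and $t\ge\tau/4$.

For $\tau\ge20$, (12) gives an average surplus of at least $\delta B/40-K\tau$. For small $c_1$ and large $\tau_0$, the regret is at least $c\,\varepsilon B$.

### 5.3 Five or More Grades

Here $s=m-2$. The idea is to let a worker's pattern of grades act as a second context, which becomes visible only during the trial.

**Construction.** Let $W\ge60$ be an integer constant, chosen before $c_1$. Put
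$$\kappa=W^{-2},\qquad n=\min\{\tau,\lfloor\delta^{-2}\rfloor\}.$$
The types with ability $\frac12$ and all coordinates at least $\frac1{2m}$ form a convex set of dimension $s$. For large $n$ it contains types $p^1,\dots,p^J$ at mutual Euclidean distance at least $6/(\kappa^2\sqrt n)$. Here $J$ can be taken to be a multiple of $W^2$ with $J\ge c_Wn^{s/2}$, where constants with subscript $W$ may also depend on $W$.

Let $p^{k,\pm}$ be obtained from $p^k$ by moving mass $\pm\delta$ from grade $0$ to grade $1$. Its ability is $\frac12\pm\delta$, and its coordinates are at least $\frac1{4m}$ for small $c_1$.

Divide the labels $1,\dots,J$ into groups of size $W^2$. Each context independently declares one uniform label in each group *rich*. A worker falls into one of three categories.

- With probability $1/n$ it is *ordinary*. It has a uniform label $k$ and type $p^{k,-}$.
- With probability $W/\tau$ it is *special*. It has a uniform label $k$, and its type is $p^{k,+}$ if $k$ is rich and $p^{k,-}$ otherwise.
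- Otherwise it is perfect or useless, with odds $1:\tau$.

Under any stopping rule, the third category contributes at most zero expected surplus. It contributes exactly zero if useless workers are dismissed after one sample and perfect workers are never dismissed.

**An informed policy.** Dismiss a worker whose first reward is $0$. Otherwise take $n_1=\lfloor\kappa^2n\rfloor$ further samples. Dismiss the worker unless these are all $1$, or the $p^k$ nearest to their empirical distribution has a rich label. Then begin a last stage, which continues until capacity is reached or the surplus of that stage falls to $-1/\delta$ or below.

Consider a worker of type $p^{k,\pm}$. The empirical distribution has mean squared error at most $1/n_1$, and $\|p^{k,\pm}-p^k\|_2\le\sqrt{2/n}$. By Markov's inequality, the label is misidentified with probability at most $\kappa^2$. For large $n$, the probability of seeing only ones is also at most $\kappa^2$.

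For type $p^{k,-}$, Wald's identity bounds the expected length of the last stage by $\min\{\tau,\delta^{-2}+\delta^{-1}/2\}\le3n$. The total expected length is thus at most $4n$ for a rich label and $8\kappa^2n$ for any other. Workers of ability $\frac12-\delta$ therefore contribute to $t$ at most
$$\frac\kappa n\cdot4n+\frac{1+W}{n}\cdot8\kappa^2n\le5\kappa .$$

For type $p^{k,+}$, Hoeffding's lemma shows that $\exp(-8\delta\cdot\text{surplus})$ is a supermartingale. The last stage therefore ends early with probability at most $e^{-8}$. Such a worker reaches capacity with probability at least $\frac12(1-\kappa^2)(1-e^{-8})\ge\frac13$. These workers have total probability $1/(W\tau)$. Consequently
$$y\ge\frac{\delta}{3W}-5\kappa\delta\ge\frac\delta{4W},\qquad t\le3.$$
By (12),
$$\mathsf{OPT}\ge\frac B2+\frac{\delta B}{12W}-\frac{K\tau}2.\tag{13}$$

**Any learner.** For a stopping time $\sigma\le\tau$, let $t_k^\pm$ be its mean under $p^{k,\pm}$. We claim that
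$$t_k^+/\tau\le C_0\,t_k^-/n,\tag{14}$$
where $C_0$ depends only on $m$. Put $X=\min\{\sigma,n\}/n$, so that $\sigma/\tau\le X\le\min\{1,\sigma/n\}$. Let $P_\pm$ be the laws of the rewards up to time $\min\{\sigma,n\}$. The chain rule gives
$$d_H^2(P_-,P_+)\le\mathrm{KL}(P_-\|P_+)\le C\delta^2n\,\mathbb E_-X\le C\,\mathbb E_-X.$$
The triangle inequality in $L^2$ gives $\sqrt{\mathbb E_+X}\le\sqrt{\mathbb E_-X}+d_H(P_-,P_+)$. Together these prove (14).

Fix a worker, and add the categories and labels of all other workers to the side information. Let $q_k$ be the posterior probability that label $k$ is rich at this worker's context. By Wald's identity and (14), its conditional expected surplus is at most
$$\frac\delta J\sum_k\Big(\frac{Wq_kt_k^+}{\tau}-\frac{t_k^-}{n}\Big)\le\frac{\delta W}J\sum_kq_k\,\mathbb I\Big(q_k>\frac1{C_0W}\Big).\tag{15}$$

Let $d$ be the total variation distance between the laws of the side information given that $k$ is rich and given that it is not. The two sets of rich labels can be coupled to differ in only two labels. Only special workers with these labels distinguish the laws. Using $\min\{1,\tau\delta^2\}\le2n\delta^2$, then $n\ge g_0^{-2}/2$ and (2), we get
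$$d^2\le\frac{2B}K\cdot\frac{2W}{\tau J}\cdot\min\{2,C\tau\delta^2\}\le C_W\frac{B\delta^2}{K\tau\,n^{(s-2)/2}}\le C'_Wc_1^2 .$$
Choose $c_1$ so that $d\le1/W$. Since $\mathbb Eq_k=\kappa$, Markov's inequality gives, for every $a>0$,
$$\mathbb E[q_k\mathbb I(q_k>a)]=\kappa\,\mathbb P(q_k>a\mid k\text{ rich})\le\kappa\big(\mathbb P(q_k>a\mid k\text{ not rich})+d\big)\le\kappa\Big(\frac{2\kappa}a+d\Big).$$
The expectation of (15) is therefore at most $(2C_0+1)\delta/W^2$.

There are at most $2B$ workers. By (13), the average regret is at least
$$\delta B\Big(\frac1{12W}-\frac{4C_0+2}{W^2}\Big)-\frac{\varepsilon^2B}2 .$$
Choosing $W$ large, then $c_1$ small, then $\tau_0$ large makes this at least $c\,\varepsilon B$. This completes the proof of Theorem 1. ∎

## 6 Related Work

Budgeted selection of workers with bounded capacities was studied by Tran-Thanh et al. [2] and by Rangi and Franceschetti [3], who learn each worker separately. Li et al. [1] share information through context. Gaucher [4] obtains minimax rates for a related model in which each arm is used at most once. In both [1] and [4], context determines the mean reward.

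When the population distribution is known, the problem is one of Bayesian planning. Examples are mortal bandits [5], matching with workers of finite lifetime [6], and the relaxations of Guha and Munagala [7], of which (4) is an instance.

The closest work with an unknown population concerns episodic problems. Simchowitz et al. [8] bound the effect of a misspecified prior and treat Beta and Gaussian families. Kwon et al. [9] compete, as we do, with the optimal history-dependent policy for an unknown mixture with finitely many reward values. They allow many actions per episode, and their sample bound is exponential in the smaller of the horizon and the number of mixture components. Our problem has one worker per episode, and we obtain the exact polynomial rate for arbitrary mixtures. Vinayak et al. [10] estimate a binomial mixing distribution, and Adusumilli et al. [11] study empirical Bayes estimation from adaptive experiments. We know of no earlier result that identifies the dependence of the regret on the number of grades.

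Several of our tools are borrowed. Localized polynomial approximation follows the idea of local moment matching [12], [10]. Optimistic linear regression with a determinant potential is standard [13], and weighting observations by inverse uncertainty appears in He et al. [14]. The hyperbolic-cosine supermartingale in Appendix A is due to Pinelis [15]. Dual pacing in random order follows Agrawal and Devanur [16], to which we add the adaptive rounding of prices.

## 7 Conclusion and Future Work

We have determined the cost of learning to select and dismiss capacity-limited workers when context fixes only the distribution of their types. The minimax regret is $\tilde\Theta(\varepsilon B)$ with $\varepsilon$ given by (1), and the grading scale affects the rate exactly from five grades on. Two questions remain open: whether this rate can be attained in polynomial time, and what the rate is for $m\ge4$ when costs vary freely within a context.

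## Appendix A: Proof of Lemma 3

Fix a hypercube, and let $G$ be the distribution of one fixed worker in it. Fix a block $b$, with cell side $g$ and $n=2^{k+1}\le2\ell/g^2$. For a threshold at which $b$ is not live, (5) is trivial, so suppose it is live. For a trial rule, write
$$f(p)=\mathbb E_p[Y1_b],\qquad t(p)=\mathbb E_p[\sigma1_b].$$
We have $|f|\le4t$. By (3), $|\psi_1|\le5g\sigma1_b$, and clearly $0\le\psi_2\le\sigma1_b$.

If the trial of a typical worker of type $p$ ends in $b$, then (3) shows that
$$\sqrt p\text{ lies in the box of }b,\qquad|\mu(p)-\theta|\le3g,\qquad|Y|\le7g\sigma.\tag{16}$$
In particular, $\mathbb E_pY_b=f(p)+O(\omega)$.

**Step 1: Interpolation.** Using $x\le e^{x-1}$ with $x=\sum|z_a|^2$,
$$|\mathcal E\psi(z)|\le\|\psi\|_\infty\exp\Big(n\sum_a\big(|z_a|^2-\operatorname{Re}z_a^2\big)\Big)=\|\psi\|_\infty\,e^{2n\|\operatorname{Im}z\|_2^2}.$$
Every real $z$ in the box is within $2.5g$, in each coordinate, of the point that makes $b$ live. Hence $|\sum az_a^2-\theta+3\Delta|\le(12m+5)g$. It follows that $|F_b|\le17mg\tau$ on the box, so $\|x_b(\pi)\|_2\le1$.

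On the polydisc of radius $4g$ about the center of the box, $|F_b|\le C\tau e^{64m\ell}$. Truncate the Taylor series to degree less than $q$ in each variable. By Cauchy's estimates, this changes $F_b$ on the box by at most $C\tau e^{64m\ell}2^{-q}\le C\tau e^{-5m\ell}$.

On $[-1,1]$, the Lagrange polynomial of a Chebyshev node $\xi$ is $\frac1q\big(1+2\sum_{l=1}^{q-1}\mathsf T_l(\xi)\mathsf T_l(\cdot)\big)$, where $\mathsf T_l$ are the Chebyshev polynomials. It is bounded by $2$, so the product Lagrange polynomials $\mathcal L_v$ are bounded by $2^m$ on the box. Interpolation reproduces the truncated series exactly. Therefore
$$F_b=\sum_vF_b(v)\mathcal L_v+O(\omega)\quad\text{on the box}.$$
If $\sqrt p$ is outside the box, (16) gives $f(p)=O(\omega)$. Define
$$w_b=17mg\tau\sqrt D\,\Big(\int_{\sqrt p\in\text{box}}\mathcal L_v(\sqrt p)\,dG(p)\Big)_v .$$
This vector does not depend on the rule, the threshold or the worker's capacity. It satisfies
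$$\int f\,dG=\langle x_b(\pi),w_b\rangle+O(\omega),\qquad\|w_b\|_2\le Cg\tau D.\tag{17}$$

**Step 2: Changing the worker.** Let $p,p'$ be $\varepsilon$-close. The log-likelihood ratio of $n$ rewards is a sum of independent terms in $[-\varepsilon,\varepsilon]$. By Hoeffding's lemma, each term has mean at most $\varepsilon^2/2$ in absolute value under either type. By Hoeffding's inequality, the sum is at most $3\varepsilon\sqrt{n\ell}\le5\varepsilon\ell/g\le5$ in absolute value, except with probability $2e^{-\ell}$ under either type. Hence every function $\psi=O(\tau)$ of $n$ rewards satisfies
$$|\mathbb E_{p'}\psi-\mathbb E_p\psi|\le C\frac{\varepsilon\ell}g\,\mathbb E_p|\psi|+O(\omega).\tag{18}$$
In particular, $t(p')\le Ct(p)+O(\omega)$. We claim that
$$|f(p')-f(p)|\le C\varepsilon\ell\,t(p)+O(\omega).\tag{19}$$
If $|\mu(p)-\theta|>3g$, then (16) gives $t(p)=O(\omega)$, so $t(p')$, $f(p)$ and $f(p')$ are all $O(\omega)$. Otherwise write
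$$f(p')-f(p)=(\mathbb E_{p'}-\mathbb E_p)\psi_1+(\mu(p)-\theta+3\Delta)(\mathbb E_{p'}-\mathbb E_p)\psi_2+(\mu(p')-\mu(p))\,\mathbb E_{p'}\psi_2 .$$
Now (18) and $|\mu(p')-\mu(p)|\le2\varepsilon$ give (19).

Let $G'$ be the distribution of another worker in the hypercube. Suppose that $u,u'\ge0$ are continuous and that $u(p)\le u'(p')$ for all $\varepsilon$-close pairs. Applying Assumption 1(a) to the sets $\{u\ge y\}$ and integrating over $y$ gives $\int u\,dG\le e^\varepsilon\int u'\,dG'$. The same holds with $G$ and $G'$ exchanged.

Apply this first to $u=t$, which gives $\int t\,dG\le C\int t\,dG'+O(\omega)$. Then apply it in both directions to the positive and negative parts of $f$, using (19) and $|f|\le4t$. The result is
$$\Big|\int f\,dG-\int f\,dG'\Big|\le C\varepsilon\ell\int t\,dG'+O(\omega).$$
Here $C$ does not depend on $C_1$, so $C\varepsilon\ell\le\Delta/2$ for large $C_1$. Together with (17), this proves (5).

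**Step 3: Confidence radius.** Index by $j$ the updates of this hypercube and block in the given copy. Let $t_j$ be the conditional mean of $\sigma1_b$, given the past and the worker's identity. Write the observation as
$$Y_{b,j}=\langle x_j,w_b\rangle+d_j+\xi_j,$$
where $d_j$ is determined by the same information and $\xi_j$ has conditional mean zero. By (5) and the clipping,
$$|d_j|\le\tfrac\Delta2t_j+O(\omega),\qquad|\xi_j|\le14g\tau,\qquad\mathbb E[\xi_j^2\mid\text{past, worker}]\le49g^2\tau t_j .$$
The vector $x_j/\gamma_j$ has $A_b^{-1}$-norm $1$ just before update $j$, and at most $1$ afterwards. With $\Xi=\sum_j\xi_jx_j/\gamma_j$,
$$\|A_b^{-1}y_b-w_b\|_{A_b}\le\|w_b\|_2+\sum_j|d_j|+\|\Xi\|_{A_b^{-1}}.\tag{20}$$

For a Euclidean norm and a unit vector $u$, the function $\chi(r)=\cosh(a\|\Xi+ru\|)$ satisfies $\chi''\le a^2\chi$ and $\chi(r)\le\chi(0)e^{a|r|}$. So $\chi(r)\le\chi(0)(1+a^2r^2)+\chi'(0)r$ whenever $a|r|\le1$. Increasing $A_b$ only decreases the $A_b^{-1}$-norm. Thus, for $0<a\le1/(14g\tau)$,
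$$\cosh\big(a\|\Xi\|_{A_b^{-1}}\big)\exp\Big(-49a^2g^2\tau\sum_jt_j\Big)$$
is a supermartingale. By Ville's inequality, with probability at least $1-2e^{-\ell}$ we have at all times
$$\|\Xi\|_{A_b^{-1}}\le\frac\ell a+49ag^2\tau\sum_jt_j .$$

Lemma 1 gives $\sum_jt_j\le2T_b+2\tau\ell$ at all times, with probability at least $1-e^{-\ell}$. Take a union bound over $a=2^{-l}/(14g\tau)$ for $l=0,\dots,\ell$, and choose the best of these values. We obtain
$$\|\Xi\|_{A_b^{-1}}\le Cg\big(\sqrt{\ell\tau T_b}+\ell\tau\big),\qquad\sum_j|d_j|\le\Delta T_b+Cg\tau\ell .$$
Substituting these bounds and (17) into (20) gives the radius $\beta_b$ for large $C_2$. A union bound over the $B^{O(1)}$ hypercubes and blocks completes the proof. ∎
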